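# The Approximation Threshold of One-step MAML in LQR with Shared Dynamics

Claude

*Autonomous unpublished manuscript*

## I. Abstract

This paper determines how closely the one-step Model-agnostic Meta-learning (MAML) objective can be minimized for linear quadratic regulator (LQR) tasks with shared dynamics. Suppose the cost matrices lie between $1-h$ and $1+h$ times a common reference. From any stabilizing initialization, gradient-based MAML with small enough step-sizes comes within a factor $(1+\epsilon)/(1-h^2)$ of the global optimum. We prove that for every rational $h\in(0,1)$, guaranteeing any fixed factor below $1/(1-h^2)$ is NP-hard. This holds for controllable plants with two states and growing numbers of inputs and tasks, even if the algorithm may choose the inner step-size. Under the step-size condition of Musavi and Dullerud, the same barrier holds without any complexity assumption, already for two tasks and one input.

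## II. Introduction

MAML [1] looks for a parameter from which one gradient step performs well on each task in a collection. The simpler alternative is joint training, which minimizes the average loss and ignores adaptation. The value of MAML therefore depends on how much adaptation can gain, and on how much of that gain an algorithm can find.

We study these questions in the setting of Musavi and Dullerud [2], where LQR tasks share a plant and differ in their costs. That work gives step-size conditions for stability and for convergence to a stationary point, and leaves global convergence open.

Stationarity guarantees for general smooth losses appear in [3], and the trade-off between MAML and joint training is examined in [4]. For LQR, Molybog and Lavaei [5] observe that a scalar task can have additional MAML minimizers away from its optimal gain, and that rescaled copies of a task can create spurious local minima. They also show that the landscape is approximately benign for sufficiently close tasks, under a nondegeneracy assumption. Toso et al. [6] allow different plants and prove linear convergence up to an additive heterogeneity bias with system-dependent constants. For the average cost without adaptation, [7] sharpens such bias bounds, and [8] proves global convergence of federated methods under small heterogeneity. None of these works gives a limit on the approximation factor available to all efficient algorithms.

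This paper identifies that limit for one adaptation step and shared dynamics. At relative heterogeneity $h$ it equals $1/(1-h^2)$, independently of the dimensions and the plant. The upper bound transfers to LQR the classical Kantorovich-type efficiency bound for least squares with inexact weights [9]. Our main contribution is the matching lower bound. We construct tasks on which one step, however small its step-size, reduces the joint-training cost by almost the largest possible factor. Yet it is NP-hard to improve on joint training by any fixed fraction. A two-task version shows that the iterates allowed in [2] can all be suboptimal by almost the full factor. This rules out global convergence under those conditions at every $h>0$.

## III. Preliminaries and Problem Statement

We first collect the facts about LQR and MAML that we need, and then state the approximation problem.

### A. Notation

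We write $\|\cdot\|$ for the Euclidean, spectral or $\ell_2$ sequence norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_{\min}$ for the smallest singular value. The vectors $e_l$ are standard basis vectors of the appropriate size. A matrix $M$ is *stable* if its spectral radius $\mathrm{rad}(M)$ is below one. In that case $\Sigma(M)=\sum_{t\ge0}M^t(M^t)^\top$.

### B. Standard LQR Problem

Let $x_{t+1}=Ax_t+Bu_t$ be a stabilizable plant with $n$ states, $m$ inputs and $B\neq0$. Assume $\mu=\sigma_{\min}(\mathbb E[x_0x_0^\top])>0$. For $Q,R\succ0$, the policy $u_t=-Wx_t$ has cost
$$C(W)=\mathbb E\sum_{t\ge0}\big(x_t^\top Qx_t+u_t^\top Ru_t\big),$$
which is finite exactly when $M=A-BW$ is stable. We use the following known facts.

- **Gradient** [10]. With $P=Q+W^\top RW+M^\top PM$ and $\Sigma=\mathbb E\sum_t x_tx_t^\top$,
$$\nabla C(W)=2(RW-B^\top PM)\Sigma.\tag{1}$$
- **Landscape** [10], [11]. On the stabilizing set, $C$ is smooth and has compact sublevel sets. It satisfies $C(W)-\min C\le c\|\nabla C(W)\|_F^2$ for a constant $c$ depending on the problem.
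- **Optimal gain** [12]. From every initial state, the gain given by the Riccati equation is optimal among all square-summable trajectories of the plant.

### C. MAML

Given task costs $C_1,\dots,C_K$ and an inner step-size $\eta>0$, the adapted gains and the MAML objective are
$$\tilde W_i=W-\eta\nabla C_i(W),\qquad F_\eta(W)=\frac1K\sum_{i=1}^K C_i(\tilde W_i).\tag{2}$$
We set $F_\eta(W)=\infty$ unless $W$ and all $\tilde W_i$ are stabilizing, and write $F_\eta^*=\inf_WF_\eta(W)$. Gradient-based MAML is the iteration
$$W_{j+1}=W_j-\beta\nabla F_\eta(W_j).\tag{3}$$

### D. Problem Statement

As in [2, Assumption 1], all tasks share $(A,B)$ and the law of $x_0$. The joint-training objective $\bar C=\frac1K\sum_iC_i$ is then the LQR cost of the averaged matrices. Its minimum $\bar C^*$ is found from one Riccati equation.

**Definition 1.** For $h\in(0,1)$, the tasks are *$h$-similar* if there are $Q^\circ,R^\circ\succ0$ such that, for all $i$,
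$$(1-h)Q^\circ\preceq Q_i\preceq(1+h)Q^\circ,\qquad(1-h)R^\circ\preceq R_i\preceq(1+h)R^\circ.$$

Every finite task set is $h$-similar for some $h<1$. We ask for the best factor within which $F_\eta$ can be minimized on $h$-similar tasks. We also ask what can be achieved under the following stability safeguard.

**Definition 2.** A pair $(W,\eta)$ is *certified* if $W$ is stabilizing and, for all $i$,
$$\eta\|\nabla C_i(W)\|<\frac{\sigma_{\min}(Q_i)\,\mu}{4C_i(W)\|B\|(\|A-BW\|+1)}.\tag{4}$$

This is the hypothesis of [2, Lemma 1]. Condition 1 of [2] implies that every iterate $(W_j,\eta_j)$ is certified.

## IV. Approximation Analysis of MAML for Multi-task LQR Problem

We first bound the possible gain from adaptation. We then define a family of tasks, state its properties as lemmas, and deduce the theorems. Proofs are in the appendices.

**Lemma 1.** For $h$-similar tasks, $F_\eta^*\ge(1-h^2)\bar C^*$ for every $\eta>0$.

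The lower bound starts from positive one-in-three satisfiability, which is NP-complete [13, problem LO4]. A formula is a nonempty list of triples of distinct Boolean variables. It is satisfiable if some assignment makes exactly one variable true in every triple.

We use the usual encoding of Boolean constraints by quadratic equations. Number the variables $2,\dots,m$. Let $E_1,E_2,\dots$ be the symmetric matrices of the following forms on $\mathbb R^m$:
$$v_l^2-v_1^2\quad(2\le l\le m),\qquad\tfrac14(v_1+v_p+v_{p'}+v_{p''})^2\quad\text{for each triple }\{p,p',p''\}.$$
Each of these matrices has norm one.

**Lemma 2.** If the formula is satisfiable, some $z\in\{\pm1\}^m$ with $z_1=1$ has $z^\top E_jz=0$ for all $j$. Otherwise $\max_j|v^\top E_jv|\ge\|v\|^2/(10m)$ for all $v\in\mathbb R^m$.

Now fix $h\in(0,1)$, $n\ge2$ and $m\ge1$. Let $N$ be an integer that exceeds $m$, $n$, $1/h$, $1/(1-h)$ and a large absolute constant. Let $E_1,\dots,E_N$ be symmetric $m\times m$ matrices of norm at most one. When they come from a formula, we take $N$ large enough and pad the list with zero matrices. Set
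$$\Lambda=N^3,\quad\gamma=N^4,\quad\nu=N^{-5},\quad\lambda=1-N^{-10},\quad T=\frac1{1-\lambda^2},\quad H=N^{c_0},\quad\zeta=H^{-3}.$$
Note that $N^{10}/2\le T\le N^{10}$.

The symbol $O(\cdot)$ hides absolute constants. We write $X\lesssim Y$ if $X\le N^cY$, and $X=O_*(Y)$ if $\|X\|\lesssim Y$. Here $c$ is an absolute constant *that does not depend on $c_0$*. Only finitely many such exponents occur, and the integer $c_0$ is fixed last, large compared with all of them. In particular, every $O_*(H^{-1/2})$ term below has norm at most $1/N$.

**Definition 3 (tracking tasks).** Let $\mathbb E[x_0x_0^\top]=I$, and let $(A,B)$ be any plant with $\|A-A_0\|\le\zeta$ and $\|B-B_0\|\le\zeta$, where
$$A_0=\mathrm{diag}\left(\begin{pmatrix}2&-\gamma\\0&\lambda\end{pmatrix},0_{n-2}\right),\qquad B_0=e_1e_1^\top\in\mathbb R^{n\times m}.\tag{5}$$
There are $4N$ *main tasks*, one for each $(s_i,r_i,j_i)\in\{\pm1\}^2\times\{1,\dots,N\}$, all with scale $\alpha_i=1$. There are also two *anchor tasks*, with $s_i=r_i=0$ and scales $\alpha_i=1$ and $\alpha_i=1+\nu$. With $D=\mathrm{diag}(1,H,\dots,H)$, the costs are given by
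$$y^\top Q_iy=\alpha_i\Big[(y_1-\gamma y_2)^2-2s_ih(y_1-\gamma y_2)y_2+\sum_{l\ge2}y_l^2\Big],\tag{6}$$
$$R_i=DG_iD,\qquad G_i=\frac{\alpha_i}{m\gamma}\big(2\Lambda I-s_ihI+r_ih\Lambda E_{j_i}\big).\tag{7}$$

These tasks are $h$-similar, with the first anchor as the reference. This follows from $2|ab|\le a^2+b^2$, $1+\Lambda\le2\Lambda$ and $\nu\le h$. The matrices $Q_i$, $G_i$ and their inverses have norm $\lesssim1$, and $\|G_i\|\le4/(mN)$. We work with the scaled gains $V=DW$ and $\tilde V_i=D\tilde W_i$.

The second state is a slowly decaying reference signal. A main task asks the first state to track $\gamma+s_ih$ times that signal. A controller that knows the label $s_i$ pays about $(1-h^2)T$, and one that does not pays about $T$. The next lemma describes what a gradient step learns about the label. Its estimates hold uniformly up to the boundary of the stabilizing set.

**Lemma 3.** Let $W$ be stabilizing with $\|V\|\lesssim1$. Put $M=A-BW$, $\Sigma=\Sigma(M)$, $v=Ve_1$, and
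$$q=\sum_{t\ge0}\big((M^t)_{11}\big)^2,\qquad\omega=2M_{11}\,q\,\Sigma_{11},\qquad\theta_i=\alpha_i+v^\top G_iv.$$
Then, for every task $i$ and every $\eta>0$,
$$1\le q\le\Sigma_{11}\le\|\Sigma\|\lesssim q,\qquad|M_{11}|=\sqrt{1-1/q}+O_*(\zeta),\tag{8}$$
$$e_1^\top(\tilde V_i-V)=\eta\omega\theta_i\,e_1^\top+O_*(\eta q^{3/2}+\eta\zeta q^2),\tag{9}$$
$$e_l^\top(\tilde V_i-V)=-2\eta H^2e_l^\top G_iV\Sigma+O_*(\eta H^2\zeta q^2),\qquad l\ge2.\tag{10}$$

Thus a small step-size can move the gain appreciably when the closed loop is nearly unstable. To leading order, that movement depends on the task only through $\theta_i$. By (7), the label in $\theta_i$ is masked by a much larger term unless all $v^\top E_jv$ nearly vanish.

To pass from gains to costs, call a matrix $\hat M$ *nominal* if it agrees with $A_0$ outside its first row. If also $|\hat M_{11}|<1$, define its tracking ratio
$$\rho(\hat M)=\frac{\lambda\hat M_{12}}{1-\lambda\hat M_{11}}.$$

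**Lemma 4.** Suppose $C_i(U)\le5NT$. Then $\|DU\|\lesssim1$. Let $\hat M$ be nominal with $\|A-BU-\hat M\|\lesssim H^{-1/2}$; the matrix $A_0-B_0U$ is one such choice. Then $|\hat M_{11}|<1$. With $\rho=\rho(\hat M)$ and $y=\rho e_1+e_2$, we have $\Sigma(A-BU)\succeq(1-1/N)Tyy^\top$ and
$$C_i(U)\ge(1-1/N)\,T\big[(\rho-\gamma-s_ih)^2+1-h^2\big].\tag{11}$$

The next two lemmas are the two directions of the reduction.

**Lemma 5.** Suppose $z\in\{\pm1\}^m$ has $z_1=1$ and $z^\top E_jz=0$ for all $j$. Then for every $\eta\in(0,H^{-6}]$ there is a stabilizing $W$ such that, for all $i$,
$$C_i(\tilde W_i)\le\big(1-s_i^2h^2+O(1/N)\big)T.$$

**Lemma 6.** If the $E_j$ come from an unsatisfiable formula, then $F_\eta(W)\ge(1-O(1/N))T$ for every $W$ and every $\eta>0$.

For certified pairs, no formula is needed.

**Lemma 7.** Take $n=2$, $m=1$, $B=B_0$ and all $E_j=0$. Keep only two main tasks, with labels $+1$ and $-1$. Then $F_\eta(W)\ge(1-O(1/N))T$ for every certified pair $(W,\eta)$.

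We can now state the results, beginning with the upper bound.

**Theorem 1.** Consider $h$-similar tasks with shared dynamics, a stabilizing $W_0$, and $\epsilon>0$. There are $\bar\eta,\bar\beta>0$, depending on these data, such that for constant step-sizes $\eta\in(0,\bar\eta]$ and $\beta\in(0,\bar\beta]$ all iterates of (3) are certified and
$$\lim_{j\to\infty}F_\eta(W_j)\le(1+\epsilon)\bar C^*\le\frac{1+\epsilon}{1-h^2}\,\inf_{\eta'>0}F^*_{\eta'}.$$

The minimizer of $\bar C$ satisfies the same bound for small $\eta$, so one Riccati equation already attains this factor. The main theorem shows that the factor cannot be improved.

**Theorem 2.** Fix a rational $h\in(0,1)$ and $\epsilon>0$. From a positive one-in-three formula one can construct, in polynomial time, a number $\tau>0$ and $h$-similar tasks on a common controllable plant with $n=2$ and $\mathbb E[x_0x_0^\top]=I$, such that:

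(a) if the formula is satisfiable, then $F_\eta^*\le(1-h^2+\epsilon)\tau$ for every $\eta\in(0,1]$;

(b) if it is unsatisfiable, then $F_\eta^*\ge(1-\epsilon)\tau$ for every $\eta>0$;

(c) in both cases, $\bar C^*\ge(1-\epsilon)\tau$.

All data are rational, with numerators and denominators bounded by a polynomial in the size of the formula. The same statement holds with "$n=m$ and $B$ invertible" in place of "$n=2$".

**Corollary 1.** Assume $\mathrm P\ne\mathrm{NP}$. Fix a rational $h\in(0,1)$ and a positive $c<1/(1-h^2)$. No polynomial-time algorithm returns, for every $h$-similar task set on a common two-state plant, a rational pair $(W,\eta')$ with $\eta'>0$ such that $F_{\eta'}(W)\le cF_\eta^*$ for at least one $\eta\in(0,1]$. Without a bound on $h$, no constant factor is achievable.

The tasks in Theorem 2 do not depend on $\eta$. Hence no smallness condition on $\eta$ removes the hardness, even one that depends on the instance. Because the data are polynomially bounded, the theorem also excludes running times polynomial in the norms and inverse singular values of the cost matrices.

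The theorem also concerns the value of adaptation itself. For a satisfiable formula, (a) and (c) show that adaptation saves almost a fraction $h^2$ of the joint-training cost. On the other hand, Lemma 1 and (a) give $\bar C^*\le(1+\epsilon/(1-h^2))\tau$. Fix $\epsilon'>0$ and take $\epsilon$ small enough. Any pair with $F_\eta(W)\le(1-\epsilon')\bar C^*$ then has $F_\eta(W)<(1-\epsilon)\tau$, which proves satisfiability by (b). Finding any fixed fractional saving is therefore NP-hard.

**Theorem 3.** For every $h\in(0,1)$ and $\epsilon>0$, there are $\tau>0$ and two $h$-similar tasks on a common controllable plant with $n=2$ and $m=1$ such that:

(a) $F_\eta^*\le(1-h^2+\epsilon)\tau$ for every $\eta\in(0,1]$;

(b) $F_\eta(W)\ge(1-\epsilon)\tau$ for every certified pair $(W,\eta)$.

Part (b) applies to every iterate of every run that obeys Condition 1 of [2], whatever its initialization and step-size schedule.

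## V. An Explicit Example

A scalar example shows the effect behind Lemma 5 in closed form. Take $A=B=1$, $\mathbb E[x_0^2]=1$, and tasks $(Q,R)=(p,(1-p)/p)$ with $p\in(0,1)$. For $0<W<2$,
$$C_p(W)=1+\frac{(W-p)^2}{pW(2-W)},\qquad C_p'(W)=-\frac{p}{2W^2}+\frac{p/2+2R}{(2-W)^2}.$$
Task $p$ has optimal gain $p$ and optimal cost $1$. From the nearly unstable gain $W=\sqrt{\eta/2}$, the adapted gain tends to $p$ as $\eta\to0$, for every task at once.

For the two tasks $p=0.1$ and $p=0.9$, joint training costs $\bar C^*\approx1.780$. Table I evaluates the formulas above. Although $F_\eta\to\bar C$ at each stabilizing gain, $F_\eta^*$ tends to $1$.

**Table I.** One adaptation step from $W=\sqrt{\eta/2}$.

| $\eta$ | $W$ | Adapted gain, $p=0.1$ | Adapted gain, $p=0.9$ | $F_\eta(W)$ |
|---|---|---|---|---|
| $2\cdot10^{-2}$ | 0.1 | 0.100 | 0.996 | 1.005 |
| $2\cdot10^{-4}$ | 0.01 | 0.109 | 0.910 | 1.002 |
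| $2\cdot10^{-6}$ | 0.001 | 0.101 | 0.901 | 1.000 |

## VI. Conclusion and Future Work

For one-step MAML on $h$-similar LQR tasks with shared dynamics, gradient descent with small step-sizes approaches the approximation factor $1/(1-h^2)$. Certified iterates cannot guarantee a smaller fixed factor, and neither can any polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$. Our upper bound does not cover a large prescribed inner step-size, and our hard instances have polynomially large condition numbers. We leave open the thresholds for bounded condition numbers and for several adaptation steps.

## References

[1] C. Finn, P. Abbeel, and S. Levine, "Model-agnostic meta-learning for fast adaptation of deep networks," ICML, 2017.

[2] N. Musavi and G. E. Dullerud, "Convergence of gradient-based MAML in LQR," arXiv:2309.06588, 2023.

[3] A. Fallah, A. Mokhtari, and A. Ozdaglar, "On the convergence theory of gradient-based model-agnostic meta-learning algorithms," AISTATS, 2020.

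[4] K. Gao and O. Sener, "Modeling and optimization trade-off in meta-learning," arXiv:2010.12916, 2020.

[5] I. Molybog and J. Lavaei, "When does MAML objective have benign landscape?" arXiv:2006.00453, 2020.

[6] L. F. Toso, D. Zhan, J. Anderson, and H. Wang, "Meta-learning linear quadratic regulators: A policy gradient MAML approach for model-free LQR," L4DC, 2024.

[7] C. Stamouli, L. F. Toso, A. Tsiamis, G. J. Pappas, and J. Anderson, "Policy gradient bounds in multitask LQR," arXiv:2509.19266, 2025.

[8] J. Lee and N. Matni, "Globally convergent federated LQR for heterogeneous dynamics," arXiv:2612.31165, 2026.

[9] J. W. Tukey, "Approximate weights," *Annals of Mathematical Statistics*, vol. 19, 1948.

[10] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," ICML, 2018.

[11] J. Bu, A. Mesbahi, M. Fazel, and M. Mesbahi, "LQR through the lens of first order methods: Discrete-time case," arXiv:1907.08921, 2019.

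[12] B. D. O. Anderson and J. B. Moore, *Optimal Control: Linear Quadratic Methods*. Prentice Hall, 1990.

[13] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

## Appendix A

We record a standard Lyapunov perturbation bound, of the kind used in [8], [10], and prove Lemmas 1 and 2.

**Lemma 8.** Let $M$ be stable, and suppose
$$\delta:=\|\Sigma(M)\|\,\|M'-M\|\,\big(2\|M\|+\|M'-M\|\big)<1.$$
Then $M'$ is stable and $(1-\delta)\Sigma(M')\preceq\Sigma(M)\preceq(1+\delta)\Sigma(M')$.

*Proof.* Put $\Sigma=\Sigma(M)$. Since $\Sigma-M\Sigma M^\top=I$, the matrix $\Sigma-M'\Sigma M'^\top$ lies between $(1-\delta)I$ and $(1+\delta)I$. Lyapunov's criterion gives stability. Multiply by $M'^t$ on the left and by its transpose on the right, and sum over $t$. ∎

*Proof of Lemma 1.* Let $W^\circ$ be the optimal gain for $(Q^\circ,R^\circ)$, and let $U$ be stabilizing. Put $Z=\mathrm{diag}(Q^\circ,R^\circ)$. Let $y^\circ$ and $y$ be the sequences $Z^{1/2}(x_t,u_t)$ generated by $W^\circ$ and $U$ from the same $x_0$. Use the inner product $\langle y,y'\rangle=\mathbb E\sum_ty_t^\top y'_t$.

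Every point on the line through $y^\circ$ and $y$ comes from a square-summable trajectory starting at $x_0$. Optimality of $y^\circ$ therefore gives $\langle y,y^\circ\rangle=\langle y^\circ,y^\circ\rangle$.

Let $X=Z^{-1/2}\mathrm{diag}(Q_i,R_i)Z^{-1/2}$ and $c=1-h^2$. Similarity gives $(I-X)^2\preceq h^2I$, that is, $cX^{-1}\preceq2I-X$. Expanding the squared norm of $X^{1/2}y-cX^{-1/2}y^\circ$ gives
$$0\le\langle y,Xy\rangle-2c\langle y^\circ,y^\circ\rangle+c^2\langle y^\circ,X^{-1}y^\circ\rangle\le C_i(U)-c\,C_i(W^\circ).$$
Taking $U=\tilde W_i$ and averaging yields $F_\eta(W)\ge c\,\bar C(W^\circ)\ge c\,\bar C^*$. ∎

*Proof of Lemma 2.* Encode true by $+1$ and false by $-1$. The sum $1+z_p+z_{p'}+z_{p''}$ is zero for a satisfied triple, and has absolute value at least $2$ otherwise. This proves the first claim.

Now let the formula be unsatisfiable, and suppose $|v^\top E_jv|<\delta:=\|v\|^2/(10m)$ for all $j$. Then $\|v\|^2\le m(v_1^2+\delta)$, so $v_1^2\ge9\delta>0$. Rescale so that $v_1=1$. Then $\delta\le1/9$, and each $v_l$ is within $1/9$ of its sign. These signs violate some triple, whose form is at least $\frac14(2-\frac13)^2>\frac19$. This is a contradiction. ∎

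## Appendix B

Here we prove the two estimates for the tracking tasks.

*Proof of Lemma 3.* Since $B_0W=B_0V$ and $\|W\|\le\|V\|$, we have $M=A_0-B_0V+O_*(\zeta)$. Write
$$M=\begin{pmatrix}M_{11}&f^\top\\f'&J\end{pmatrix},\qquad M^tx_0=(\xi_t,\chi_t)\in\mathbb R\times\mathbb R^{n-1}.$$
Then $\|M\|\lesssim1$, $\|f'\|\lesssim\zeta$ and $\|J\|\le(1+\lambda)/2$. In particular $\sum_t\|J^t\|\lesssim1$. Young's convolution inequality, applied to $\chi_{t+1}=J\chi_t+f'\xi_t$, gives
$$\|\chi\|\lesssim\|\chi_0\|+\zeta\|\xi\|.\tag{12}$$
Iterating the identity $M(0,\chi_0)=(0,J\chi_0)+e_1f^\top\chi_0$ gives
$$\xi_t=(M^t)_{11}\xi_0+\sum_{k<t}(M^{t-1-k})_{11}\,f^\top J^k\chi_0.$$
For a unit vector $x_0$, Young's inequality now gives $\|\xi\|\lesssim\sqrt q$, and then (12) gives $\|\chi\|\lesssim1+\zeta\sqrt q$.

Let $P_i$ be the matrix in (1) for task $i$. The stage-cost matrix $Q_i+V^\top G_iV$ has norm $\lesssim1$, so $\|P_i\|\lesssim q$. Summing over the trajectories from $e_1,\dots,e_n$ gives $1\le q\le\Sigma_{11}\le\|\Sigma\|\lesssim q$ and
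$$\Sigma=\Sigma_{11}e_1e_1^\top+O_*(\sqrt q+\zeta q).\tag{13}$$

Next take $x_0=e_1$, so that $\|\xi\|^2=q$ and $\|\chi\|\lesssim\zeta\sqrt q$. Taking norms in $\xi_{t+1}=M_{11}\xi_t+f^\top\chi_t$ yields
$$\sqrt{q-1}=|M_{11}|\sqrt q+O_*(\zeta\sqrt q),$$
which completes (8). The $(1,1)$ entry of the stage-cost matrix is $\theta_i$, so the cost of this trajectory is
$$(P_i)_{11}=\theta_iq+O_*(\zeta q).\tag{14}$$

By (1),
$$\tilde V_i-V=-2\eta D^2\big(G_iV\Sigma-D^{-1}B^\top P_iM\Sigma\big).$$
For $l\ge2$ we have $\|Be_l\|\le\zeta$, and $\|P_iM\Sigma\|\lesssim q^2$. This gives (10).

For the first row, $\|G_iV\Sigma\|\lesssim q$. Also $Be_1=e_1+O_*(\zeta)$ and $Me_1=M_{11}e_1+O_*(\zeta)$. Together with (13) and (14), these give
$$(Be_1)^\top P_iM\Sigma=\theta_iqM_{11}\Sigma_{11}e_1^\top+O_*(q^{3/2}+\zeta q^2),$$
and (9) follows. ∎

*Proof of Lemma 4.* Put $\Sigma=\Sigma(A-BU)\succeq I$. We have
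$$C_i(U)=\mathrm{tr}\big((Q_i+(DU)^\top G_iDU)\Sigma\big)\lesssim1.$$
Hence $\|DU\|\lesssim1$ and $\|\Sigma\|\lesssim1$. It follows that $\|A-BU\|\lesssim1$ and $A-BU=A_0-B_0U+O_*(\zeta)$.

By Lemma 8, $\hat M$ is stable and $\Sigma\succeq(1-1/N)\hat\Sigma$, where $\hat\Sigma=\Sigma(\hat M)$. As $\hat M$ is triangular, $|\hat M_{11}|<1$. The equation $\hat\Sigma=I+\hat M\hat\Sigma\hat M^\top$ gives
$$\hat\Sigma_{22}=T,\qquad\hat\Sigma_{l2}=0\quad(l\ge3),\qquad\hat\Sigma_{12}=\lambda(\hat M_{11}\hat\Sigma_{12}+\hat M_{12}T).$$
Thus $\hat\Sigma e_2=Ty$. By the Cauchy–Schwarz inequality,
$$\hat\Sigma\succeq\hat\Sigma e_2e_2^\top\hat\Sigma/\hat\Sigma_{22}=Tyy^\top.$$
Finally, $C_i(U)\ge\mathrm{tr}(Q_i\Sigma)$ and $y^\top Q_iy=\alpha_i[(\rho-\gamma-s_ih)^2+1-s_i^2h^2]$. This proves (11). ∎

## Appendix C

This appendix proves Lemmas 5, 6 and 7.

*Proof of Lemma 5.* Consider the scaled gains
$$V(a)=z(e_1-\gamma e_2)^\top+e_1\big((1-a)e_1-\gamma e_2\big)^\top,\qquad|a|\le3/2.$$
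They satisfy $\|V(a)\|\lesssim1$. Their closed loops are $M(a)=\hat M(a)+O_*(\zeta)$, where
$$\hat M(a)=\mathrm{diag}\left(\begin{pmatrix}a&\gamma\\0&\lambda\end{pmatrix},0_{n-2}\right).$$
For $|a|\le1/2$ we have $\|\hat M(a)^t\|=O(\gamma\lambda^t)$, so $\|\Sigma(\hat M(a))\|\lesssim1$.

*Step 1: the initialization.* By Lemma 8, $M(1/2)$ is stable, and $\eta\omega\lesssim H^{-6}$ there. By (8), $M(3/2)$ is not stable. Let $a^*\in(1/2,3/2]$ be the first value at which stability is lost.

As $a\uparrow a^*$, we have $\|\Sigma\|\ge(1-\mathrm{rad}(M)^2)^{-1}\to\infty$, so $q\to\infty$ by (8). Since $M_{11}\ge1/4$, also $\omega\ge q^2/2\to\infty$. By continuity, some $a\in(1/2,a^*)$ satisfies
$$\eta\omega=\frac{\gamma}{\gamma+2\Lambda}\in[1/2,1].$$
Take $W=D^{-1}V(a)$. At this point $\eta q^2\le2$, and $1\lesssim\eta q^2$ by (8). Hence $1/q\lesssim\sqrt\eta\le H^{-3}$, and (8) gives $a=1+O_*(H^{-3})$.

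*Step 2: the adapted gains.* The first column of $V(a)$ is $z+(1-a)e_1$. Therefore
$$\theta_i=\alpha_i\Big(1+\frac{2\Lambda-s_ih}{\gamma}\Big)+O_*(H^{-3}).$$
The error in (9) is $O_*(\eta^{1/4}+\zeta)$. The entire right side of (10) is $O_*(H^2\sqrt\eta+H^2\zeta)$. Both are $O_*(1/H)$. It follows that $\tilde V_i=V(a_i)+O_*(1/H)$, where
$$a_i=1-\alpha_i\Big(1-\frac{s_ih}{\gamma+2\Lambda}\Big)=\frac{s_ih}{\gamma}+O(N^{-5}).$$
By Lemma 8, $\tilde W_i$ is stabilizing. Its cost differs by $O_*(1/H)$ from the cost of the scaled gain $V(a_i)$ on the plant $(A_0,B_0)$.

*Step 3: the cost on $(A_0,B_0)$.* The matrix $\hat M(a_i)$ has the eigenvector $y=ke_1+e_2$ with eigenvalue $\lambda$, where
$$k=\frac{\gamma}{\lambda-a_i}=\gamma+s_ih+O(1/N).$$
The entries of $V(a_i)y$ are $2(k-\gamma)-a_ik$ and $z_l(k-\gamma)$ for $l\ge2$. All are $O(1)$. Since $\|G_i\|\le4/(mN)$, the input cost at $y$ is $O(1/N)$. By (6), the trajectory from $y$ therefore costs $(1-s_i^2h^2+O(1/N))T$.

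The trajectories from $e_1$ and from $e_l$, $l\ge3$, cost $O(1)$ each. The square root of the cost is a norm of the initial state, and $e_2=y-ke_1$ with $k=O(\sqrt T/N)$. So the trajectory from $e_2$ costs at most $(1-s_i^2h^2+O(1/N))T$. Summing over the $n\le N$ basis vectors proves the lemma. ∎

*Proof of Lemma 6.* We may assume $F_\eta(W)\le T$. Then $C_i(\tilde W_i)\le5NT$ for every task, and Lemma 4 gives $\|\tilde V_i\|\lesssim1$.

*Step 1: the initialization is bounded.* Let $\tilde V$ and $\tilde V'$ be the adapted scaled gains of the two anchors. Their costs are proportional, so $\tilde V'-V=(1+\nu)(\tilde V-V)$. Thus $V=\tilde V-(\tilde V'-\tilde V)/\nu$ has norm $\lesssim1$, and Lemma 3 applies. By (8),
$$V_{11}=2-M_{11}+O_*(\zeta)\ge1/2.\tag{15}$$

*Step 2: $\eta q^2\lesssim1+\eta$.* This is clear if $q<2$. Otherwise (8) gives $|M_{11}|\ge1/2$, so $|\omega|\theta_i\ge q^2$. Then (9) gives, for an absolute constant $c$,
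$$\eta q^2\le N^c+N^c(q^{-1/2}+\zeta)\,\eta q^2.$$
If $q\le16N^{2c}$, then $\eta q^2\lesssim\eta$. Otherwise the last term is at most $\eta q^2/2$, and $\eta q^2\lesssim1$.

*Step 3: the step-size is small.* Put $Y=\eta V\Sigma$ and $\delta=H^{-2}+\zeta\eta$. By (10) and Step 2,
$$\|e_l^\top G_iY\|\lesssim\delta\qquad\text{for all }i\text{ and all }l\ge2.$$
The first anchor has $G_i=2I/(mN)$, so rows $2,\dots,m$ of $Y$ have norm $\lesssim\delta$.

Now take a task whose matrix $E_j$ comes from a triple, and let $p$ be a variable of that triple. Then $|(G_i)_{p1}|=h/(4mN)$. The bound with $l=p$ shows that the first row of $Y$ also has norm $\lesssim\delta$. By (15) and $\Sigma\succeq I$, that row has norm at least $\eta/2$. Hence $\eta\lesssim H^{-2}+\zeta\eta$. Absorbing the last term and using Step 2, we obtain
$$\eta\lesssim H^{-2},\qquad\eta q^2\lesssim1,\qquad\eta q^{3/2}=\eta^{1/4}(\eta q^2)^{3/4}\lesssim H^{-1/2}.$$

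*Step 4: the tracking ratio is nearly affine in $\theta_i$.* By (9) and Step 3, $A-B\tilde W_i=\hat M_i+O_*(H^{-1/2})$, where
$$\hat M_i=A_0-B_0V-\eta\omega\theta_i\,e_1e_1^\top$$
is nominal. Let $a$ and $g$ be the $(1,1)$ and $(1,2)$ entries of $A_0-B_0V$. Lemma 4 applies with
$$\rho_i=\frac{\lambda g}{1-\lambda a+\lambda\eta\omega\theta_i}.$$
Put $d_i=\rho_i-\gamma$. By (11), $d_i=O(\sqrt N)$. In particular $\rho_i\ge\gamma/2$ and $g\ne0$. So $\ell_i:=\gamma-\gamma^2/\rho_i$ is an affine function of $\theta_i$ whose coefficients do not depend on $i$. Moreover,
$$d_i-\ell_i=d_i^2/\rho_i=O(N^{-3}).\tag{16}$$

*Step 5: the label cannot be recovered.* By (15), $v=Ve_1\ne0$. Put
$$\phi_j=\frac{v^\top E_jv}{\|v\|^2},\qquad\Gamma=\frac{\Lambda^2}{N}\sum_{j=1}^N\phi_j^2.$$
Lemma 2 and $m\le N$ give $\Gamma\ge N^3/100$. On the main tasks, (7) shows that $\theta_i$ is an affine function of $s_i-r_i\Lambda\phi_{j_i}$. Hence $\ell_i=b_0+b_1(s_i-r_i\Lambda\phi_{j_i})$ for some numbers $b_0,b_1$.

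Let $\mathbb E_i$ denote the average over the main tasks. Under this average, $s_i$, $r_i$ and $j_i$ are independent and uniform. Therefore
$$\mathbb E_i(\ell_i-s_ih)^2=b_0^2+(b_1-h)^2+b_1^2\Gamma\ge\frac{h^2\Gamma}{1+\Gamma}.$$
By (16) and the triangle inequality, $\mathbb E_i(d_i-s_ih)^2\ge h^2-O(N^{-3})$. Averaging (11) and dropping the anchors gives
$$F_\eta(W)\ge\frac{4N}{4N+2}\Big(1-\frac1N\Big)\big(1-O(N^{-3})\big)T=(1-O(1/N))T.\qquad∎$$

*Proof of Lemma 7.* We may assume $F_\eta(W)\le T$, so both adapted costs are at most $2T$. Let $(a_\pm,g_\pm)$ be the first row of $A_0-B_0\tilde W_\pm$, and let $\rho_\pm$ be the tracking ratio of that matrix. Lemma 4 gives
$$|a_\pm|<1,\qquad\rho_\pm=\gamma+O(1),\qquad\|\Sigma(A-B\tilde W_+)\|\ge T\gamma^2/2.$$

Put $M=A-BW$ and $\Sigma=\Sigma(M)$. Since $C_i(W)\ge\sigma_{\min}(Q_i)\|\Sigma\|$ and $\mu=\|B\|=1$, condition (4) implies
$$\|\tilde W_\pm-W\|\le\frac1{4\|\Sigma\|(\|M\|+1)}.$$
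Lemma 8 applies with $\delta\le1/2$ and gives $\|\Sigma\|\ge T\gamma^2/4$. Hence $\|\tilde W_+-\tilde W_-\|\le2/(T\gamma^2)$. Using $1-\lambda a_+\ge1-\lambda\ge1/(2T)$, we get
$$\rho_+-\rho_-=\frac{\lambda\big[(g_+-g_-)+\rho_-(a_+-a_-)\big]}{1-\lambda a_+}=O(1/\gamma).$$
Consequently,
$$\tfrac12\big[(\rho_+-\gamma-h)^2+(\rho_--\gamma+h)^2\big]\ge\big(h-\tfrac12(\rho_+-\rho_-)\big)^2\ge h^2-O(1/\gamma).$$
Averaging (11) over the two tasks proves the lemma. ∎

## Appendix D

We conclude with the proofs of the theorems and the corollary.

*Proof of Theorem 1.* The second inequality is Lemma 1. For the first, consider the compact sets $\mathcal K_r=\{W:\bar C(W)\le\bar C(W_0)+r\}$.

The map $(\eta,W)\mapsto F_\eta(W)$ is smooth near $\{0\}\times\mathcal K_3$ and equals $\bar C$ at $\eta=0$. The right side of (4) is bounded away from zero on $\mathcal K_3$. So there are $L,\bar\eta>0$ with the following properties for all $\eta\le\bar\eta$ and $W\in\mathcal K_3$. The pair $(W,\eta)$ is certified, the gradient and Hessian of $F_\eta$ are bounded by $L$ with respect to the Frobenius norm, and
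$$|F_\eta(W)-\bar C(W)|\le L\eta\le1,\qquad\|\nabla F_\eta(W)-\nabla\bar C(W)\|_F\le L\eta.$$
Choose $\bar\beta\le1/L$ so that the closed $L\bar\beta$-neighborhood of $\mathcal K_2$ lies in $\mathcal K_3$.

Suppose $W_j\in\mathcal K_2$ and $F_\eta(W_j)\le F_\eta(W_0)$. The segment from $W_j$ to $W_{j+1}$ lies in $\mathcal K_3$, so
$$F_\eta(W_{j+1})\le F_\eta(W_j)-\tfrac\beta2\|\nabla F_\eta(W_j)\|_F^2.$$
Then $\bar C(W_{j+1})\le F_\eta(W_0)+1\le\bar C(W_0)+2$. By induction all iterates stay in $\mathcal K_2$, the objective is nonincreasing, and $\nabla F_\eta(W_j)\to0$.

It follows that $\limsup_j\|\nabla\bar C(W_j)\|_F\le L\eta$. Gradient dominance of the LQR cost $\bar C$ now gives
$$\lim_jF_\eta(W_j)\le\bar C^*+cL^2\eta^2+L\eta.$$
After decreasing $\bar\eta$, this is at most $(1+\epsilon)\bar C^*$. ∎

*Proof of Theorem 2.* Use Definition 3 with the matrices $E_j$ of the formula. Take $N$ large enough that all $O(1/N)$ terms are at most $\epsilon$. For fixed $h$ and $\epsilon$, it suffices to take $N$ linear in the size of the formula.

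For $n=2$, choose $A=A_0+\zeta e_2e_1^\top$ and $B=B_0$. This plant is controllable because $e_1$ and $Ae_1$ are independent. For $n=m$, choose $A=A_0$ and $B=\mathrm{diag}(1,\zeta,\dots,\zeta)$.

The anchors have total weight $O(1/N)$. In the satisfiable case, Lemmas 2 and 5 therefore give $F_\eta^*\le(1-h^2+O(1/N))T$ for all $\eta\in(0,H^{-6}]$. In the unsatisfiable case, Lemma 6 gives $F_\eta^*\ge(1-O(1/N))T$ for all $\eta>0$.

For (c), suppose $\bar C(U)\le T$. Then (11) holds for all tasks with the same $\rho=\rho(A_0-B_0U)$. The average of $(\rho-\gamma-s_ih)^2$ over the main tasks is at least $h^2$. Hence $\bar C(U)\ge(1-O(1/N))T$.

Finally, multiply all cost matrices by $H^{-6}$ and set $\tau=H^{-6}T$. Similarity is preserved. The new objective at step-size $\eta$ is $H^{-6}$ times the old objective at step-size $H^{-6}\eta$. This gives (a), (b) and (c). All numerators and denominators are polynomial in $N$. ∎

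*Proof of Corollary 1.* Choose a rational $\epsilon>0$ with $c(1-h^2+\epsilon)<1-\epsilon$, and run the algorithm on the tasks of Theorem 2. Its output satisfies $F_{\eta'}(W)<(1-\epsilon)\tau$ exactly when the formula is satisfiable. This inequality can be checked in polynomial time, by solving rational Lyapunov equations and testing positive definiteness. The last claim follows by taking $h$ close to one. ∎

*Proof of Theorem 3.* Take the two tasks of Lemma 7, with $A=A_0+\zeta e_2e_1^\top$ and $N$ large. Lemma 5 applies to each of them with $z=1$, and Lemma 7 covers all certified pairs. Multiply the costs by $H^{-6}$ and set $\tau=H^{-6}T$, as above. The right side of (4) is unchanged, so certified pairs correspond to certified pairs under the rescaling of $\eta$. This gives (a) and (b). ∎
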